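# Mestre's estimators of covariance eigenvalues and subspaces when the clusters do not split

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mestre's estimators of the eigenvalues and subspaces of a covariance matrix are consistent when the sample eigenvalues split into clusters. We determine what they do when the clusters merge. Consider the sum of the $r$ largest eigenvalues, estimated from $N$ observations of dimension $M$, with $r<\min(M,N)$. For complex Gaussian data of any size and covariance, the estimator strictly reduces the bias of the sample eigenvalues and never reverses its sign. For general i.i.d. entries with four moments and a bounded limiting spectrum, as $M,N,r$ grow proportionally, it leaves at most a fraction $1/(2-\sqrt{r/N})$ of that bias. This constant is sharp. For finitely many distinct eigenvalues, the limiting bias appears exactly at the splitting threshold and grows with exponent $5/2$. In that setting, beyond the threshold and under a stronger moment condition, the normalized Frobenius error of the subspace estimator diverges. Averaging its weights near the cut gives an explicit limit with strictly less leakage than the sample projector.

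## I. INTRODUCTION

Sample eigenvalues and eigenvectors are badly biased when the number of observations $N$ is comparable to their dimension $M$. Mestre [1], [2] gave explicit corrections that need only the roots of one scalar equation. He proved them consistent as $M,N\to\infty$ under a splitting condition: the relevant cluster of sample eigenvalues must be separated from its neighbors.

The simulations in [1] show something that this theory does not explain. The corrections still help when the splitting condition fails, even for $M=5$ and $N=4$. Is this a feature of the example, or is there a guarantee for every covariance matrix?

Later work has mostly kept the condition or changed the estimator. A central limit theorem under splitting is given in [3]. It is noted in [4] that the estimator is biased when the clusters merge. Consistent alternatives are obtained by solving moment equations [4], [5], [6] or by numerically inverting the Marchenko–Pastur equation [7]. We know of no result giving the sign or size of the bias of Mestre's estimator without splitting, or showing that it improves on the sample eigenvalues at a fixed sample size.

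The objective of this paper is to provide such results. The eigenvalue guarantees concern sums of leading eigenvalues, that is, the variance explained by principal components. They therefore cover the largest and smallest groups of eigenvalues, which are the ones simulated in [1]. The subspace estimator behaves differently and needs a small modification.

## II. TRADITIONAL AND CORRECTED ESTIMATORS

Let $R$ be an $M\times M$ positive definite matrix with eigenvalues $\gamma_1\ge\dots\ge\gamma_M$, repeated according to multiplicity. The observations are the columns of $Y=R^{1/2}X$, where:

**(As1)** $X$ is the upper left $M\times N$ block of a fixed array of i.i.d., absolutely continuous, real or complex variables with zero mean, unit variance and finite fourth moment.

Let $\hat R=YY^H/N$ have eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ and eigenvectors $\hat e_k$. Mestre's estimators use the solutions $\hat\mu_1\ge\dots\ge\hat\mu_M$ of $\sum_k\hat\lambda_k/(\hat\lambda_k-\hat\mu)=N$, completed by zeros if $M>N$. Equivalently, these are the eigenvalues of

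$$\operatorname{diag}(\hat\lambda)-\tfrac1N\sqrt{\hat\lambda}\sqrt{\hat\lambda}^{\,T}.\tag{1}$$

They interlace with the $\hat\lambda_k$. With $q(z)=\det(zI_N-Y^HY/N)$, we have

$$\hat\omega(z):=\frac{Nq(z)}{q'(z)}=z\prod_{k=1}^M\frac{z-\hat\lambda_k}{z-\hat\mu_k}.\tag{2}$$

An eigenvalue is traditionally estimated by averaging $\hat\lambda_k$ over the corresponding indices. Mestre averages $N(\hat\lambda_k-\hat\mu_k)$ instead [2]. We therefore compare

$$\Gamma_r=\frac1N\sum_{k\le r}\gamma_k,\qquad T_r=\frac1N\sum_{k\le r}\hat\lambda_k,\qquad G_r=\sum_{k\le r}(\hat\lambda_k-\hat\mu_k).$$

For $r\ge\min(M,N)$ both estimators equal $\operatorname{tr}\hat R/N$, so we take $1\le r<\min(M,N)$.

If $\gamma_r>\gamma_{r+1}$, let $P$ be the projector onto the $r$ leading eigenvectors of $R$. Its traditional estimator is $\hat P^{\rm trad}=\sum_{k\le r}\hat e_k\hat e_k^H$. Mestre's is $\hat P=\sum_k\theta(k)\hat e_k\hat e_k^H$, where

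$$\theta(k)=\begin{cases}1+\sum_{l>r}w_{kl},&k\le r,\\ -\sum_{l\le r}w_{kl},&k>r,\end{cases}\qquad w_{kl}=\frac{\hat\lambda_l}{\hat\lambda_k-\hat\lambda_l}-\frac{\hat\mu_l}{\hat\lambda_k-\hat\mu_l}.\tag{3}$$

## III. ASYMPTOTIC CHARACTERIZATION OF THE SPECTRUM AT THE CUT

Our asymptotic results use the following regime.

**(As2)** $M/N\to c\in(0,\infty)$ and $r/N\to\beta\in(0,\min(1,c))$. The $\gamma_k$ stay in a compact subset of $(0,\infty)$, and $\frac1N\sum_k\delta_{\gamma_k}$ converges weakly to a measure $H$ of mass $c$.

Define

$$a(w)=\int\frac{t\,dH(t)}{t-w},\qquad Z(w)=w\,(1-a(w)),$$

so that

$$\operatorname{Im}Z(w)=\operatorname{Im}w\,\Big(1-\int\frac{t^2\,dH(t)}{|t-w|^2}\Big).\tag{4}$$

We use these standard facts [8], [9], [10]. Almost surely, $\hat\lambda_1$ stays bounded and the eigenvalue distribution of $Y^HY/N$ converges to a law $F$. The Stieltjes transform of $F$ is $-1/\omega(z)$, where $\omega(z)$ is the unique solution in $\mathbb C^+$ of $Z(\omega)=z$. In particular $\hat\omega\to\omega$ on $\mathbb C^+$. The function $\omega$ extends continuously, without zeros, to $(0,\infty)$. On that half-line $F$ has density $\operatorname{Im}\omega/(\pi|\omega|^2)$ and mass $\min(1,c)$.

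A *cut point* is an $x>0$ with $F(x,\infty)=\beta$. At a cut point write

$$\omega(x)=u+iv=be^{i\alpha},\qquad Q=v-u\alpha,$$

$$D(t)=|t-\omega(x)|^2,\qquad \phi(t)=\arg(\omega(x)-t),$$

with arguments in $[0,\pi]$. If $v>0$, the cut lies inside a cluster and $x$ is unique. In that case we define

$$p(t)=\frac1\pi\Big(\phi(t)-\alpha+\frac{\alpha t^2-vt}{D(t)}\Big).\tag{5}$$

We will see that $p$ increases from $p(0)=0$ to $p(\infty)=1$. It acts as a smoothed indicator of the leading eigenvalues.

The model of [1] is the following special case.

**(As3)** $R$ has fixed distinct eigenvalues $t_1<\dots<t_L$ with multiplicities $\kappa_jM$, for fixed $\kappa_j>0$. For some $1\le m<L$, $r$ is the total multiplicity of $t_{m+1},\dots,t_L$.

Under (As3), put $I_n(s)=\sum_j\kappa_jt_j^2/(t_j-s)^n$. Let $f$ minimize $I_2$ on $(t_m,t_{m+1})$, so that $I_3(f)=0$. The splitting condition at this cut is

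$$c<c_*:=1/I_2(f).$$

## IV. MAIN RESULTS

The proofs are in the appendices.

### A. Eigenvalues at a finite sample size

**Theorem 1:** Let the observations be independent circular complex Gaussian vectors with covariance $R$. For all $M$, $N$, $R$ and $1\le r<\min(M,N)$,

$$\Gamma_r\le \mathbb E\,G_r<\mathbb E\,T_r.$$

Thus the correction always acts in the right direction and, on average, never goes too far. Both estimators are unbiased for the trace, so the reversed inequalities hold for the sum of the $M-r$ smallest eigenvalues. Taking $M=5$, $N=4$ and $r=1,2$ proves the bias reduction seen in Figure 2 of [1].

The main step is an inequality between the critical points of a characteristic polynomial and the mean eigenvalues of a random principal submatrix (Lemma 1).

### B. The fraction of the bias that is removed

**Theorem 2:** Under (As1)–(As2), $(\Gamma_r,G_r,T_r)$ converges almost surely to a deterministic triple $(\Gamma,G,T)$, and

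$$0\le G-\Gamma\le\frac{T-\Gamma}{2-\sqrt\beta}.\tag{6}$$

For each $\beta\in(0,1)$, no smaller constant is valid for all $c$ and $H$. If $v=0$, then $G=\Gamma$. If $v>0$, then

$$G=\int t\,p(t)\,dH(t)+\frac{2Q}\pi,\qquad 0<G-\Gamma\le\frac{2Q}\pi.\tag{7}$$

The constant in (6) depends on neither the spectrum nor $M/N$, and the case $M>N$ is included. For example, at least a third of the bias is removed whenever $\beta\le1/4$. Rearranging (6) gives the bracket

$$G-\frac{T-G}{1-\sqrt\beta}\le\Gamma\le G,$$

whose endpoints are consistently estimated from $G_r$ and $T_r$ without any eigengap.

Near the splitting threshold, much more of the bias is removed.

**Theorem 3:** Under (As1)–(As3), $G=\Gamma$ if and only if $c\le c_*$. As $c\downarrow c_*$, with the $t_j$ and $\kappa_j$ fixed,

$$G-\Gamma\sim\frac{2c_*}{15\pi f^2I_4(f)^{3/2}}\Big(\frac1{c_*}-\frac1c\Big)^{5/2},\tag{8}$$

and $p(t_j)=1_{\{j>m\}}+O((c-c_*)^{3/2})$.

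So consistency is lost immediately beyond the threshold. The exponent $5/2$ explains why a moderate violation is hard to see in simulations.

### C. Subspaces

For $\varepsilon>0$, define the *pooled* estimator $\hat P^\varepsilon$ by replacing the weights $\theta(k)$ with $|\hat\lambda_k-\hat\lambda_{r+1}|<\varepsilon$ by their average. Define the *leakage* of an estimator $\tilde P$ as $\ell(\tilde P)=\frac1N\operatorname{tr}[(I-P)\tilde P]$.

**Theorem 4:** Assume (As1)–(As3) and $c>c_*$. As in [1], let the entries of $X$ have i.i.d. real and imaginary parts with finite sixteenth moments. The following hold almost surely.

(a) $\frac1N\|\hat P-P\|_F^2\to\infty$.

(b) For any given deterministic matrices $\Theta$ of bounded trace norm,

$$\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\big|\operatorname{tr}[\Theta(\hat P^\varepsilon-p(R))]\big|=0.$$

(c) $\displaystyle 0<\lim_{\varepsilon\downarrow0}\lim_{N\to\infty}\ell(\hat P^\varepsilon)<\lim_{N\to\infty}\ell(\hat P^{\rm trad})$.

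For comparison with (a), we always have $\frac1N\|\hat P^{\rm trad}-P\|_F^2\le2$. Part (b) with $\Theta=s_2s_1^H$ covers the quadratic forms studied in [1].

All three estimators have trace $r$. Hence the orthogonality factor of [1], $\operatorname{tr}[P\tilde P]/\operatorname{tr}[(I-P)\tilde P]$, equals $r/(N\ell(\tilde P))-1$. By (c), its limit is strictly larger for the pooled estimator than for the traditional one.

## V. NUMERICAL EXAMPLE

Take the spectrum of [1], with eigenvalues $1,4,7$ in proportions $3:1:1$, and $N/M=3$. Separating the top cluster would require $N/M>5.2765$.

Solving the first equations of (12) and (13) below gives $\omega(x)\approx5.01+1.27i$. The traditional estimate of the eigenvalue $7$ converges to about $7.85$, and Mestre's to about $7.03$. The limiting orthogonality factor is about $3.4$ for the sample projector and about $12.5$ for the pooled estimator. These numbers are evaluations of the limiting formulas, not simulations.

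## VI. CONCLUSIONS

Mestre's eigenvalue correction has guarantees that need no splitting condition. For sums of leading eigenvalues it reduces the bias without reversing it, and asymptotically it removes at least the sharp fraction given by (6). When the clusters merge, his subspace weights should be pooled near the cut.

We have proved the finite sample statement only for complex Gaussian data. We do not know whether (6) holds in expectation at finite size, and we have not determined the limiting orthogonality factor of the unpooled estimator.

## APPENDIX A: PROOF OF THEOREM 1

The diagonal of (1) is $(1-1/N)\hat\lambda$. Ky Fan's maximum principle gives $\sum_{k\le r}\hat\mu_k\ge(1-1/N)\sum_{k\le r}\hat\lambda_k$, that is, $G_r\le T_r$. The inequality is almost surely strict, because the $(r,r+1)$ entry of (1) is nonzero.

For the other inequality, let $W$ be a Haar unitary conjugate of $\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$. Let $\lambda'$ and $\lambda''$ be the decreasing eigenvalues of its leading submatrices of orders $n-1$ and $n-2$.

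If the $\lambda_j$ are distinct, the eigenvalues of all the leading submatrices are jointly uniform on the set of interlacing arrays [11]. In particular, $\lambda'$ has density proportional to $\prod_{i<j}(\lambda'_i-\lambda'_j)$ on $\prod_kJ_k$, where $J_k=[\lambda_{k+1},\lambda_k]$. By continuity, it suffices to prove the next two lemmas for distinct $\lambda_j$.

**Lemma 1:** Let $\mu_1\ge\dots\ge\mu_{n-1}$ be the critical points of $q(y)=\prod_j(y-\lambda_j)$. For $r\le n-1$,

$$\sum_{k\le r}\mu_k\le\mathbb E\sum_{k\le r}\lambda'_k.$$

*Proof:* Integrating out the other coordinates shows that the density of $\lambda_k'$ on $J_k$ is a polynomial $f_k$ of degree at most $n-2$. Antisymmetry of the Vandermonde product gives $\int_{J_l}f_k=\delta_{kl}$. So $f_k$ has a primitive equal to $1$ at $\lambda_1,\dots,\lambda_k$ and to $0$ at the other $\lambda_j$. Lagrange interpolation and $q'(\mu_l)=0$ then give

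$$f_k(\mu_l)=-q(\mu_l)S_{kl},\qquad S_{kl}=\sum_{j\le k}\frac1{q'(\lambda_j)(\lambda_j-\mu_l)^2}.$$

Put

$$g_l(y)=\frac{q'(y)}{q''(\mu_l)(y-\mu_l)},\qquad C_{kl}=f_k(\mu_l)\int_{J_k}g_l.$$

Since $\int_{J_k}q'=0$, every polynomial $h$ of degree at most $n-1$ satisfies $\int_{J_k}h=\sum_lh(\mu_l)\int_{J_k}g_l$. Taking $h=f_k$ and $h=yf_k$ yields

$$\sum_lC_{kl}=1,\qquad \mathbb E\lambda_k'=\sum_lC_{kl}\mu_l.$$

Evaluating $g_l=\sum_kf_k\int_{J_k}g_l$ at $\mu_l$ also gives $\sum_kC_{kl}=1$.

We claim that $C_{kl}<0$ for $k\ne l$. By reflection we may assume $l>k$. Integration by parts gives

$$C_{kl}=-\frac{q(\mu_l)}{q''(\mu_l)}\;S_{kl}\int_{J_k}\frac{q(y)}{(y-\mu_l)^2}\,dy.$$

The factor $-q(\mu_l)/q''(\mu_l)$ is positive, and the integral has sign $(-1)^k$. The number $S_{kl}$ is the divided difference at $\lambda_1,\dots,\lambda_k$ of $(y-\mu_l)^{-2}\prod_{j>k}(y-\lambda_j)^{-1}$. This function is strictly completely monotone on $(\lambda_{k+1},\infty)$, so $S_{kl}$ has sign $(-1)^{k-1}$. The claim follows.

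Finally, using the row sums,

$$\sum_{k\le r}(\mathbb E\lambda'_k-\mu_k)=\sum_l\Big(\sum_{k\le r}C_{kl}-1_{\{l\le r\}}\Big)(\mu_l-\lambda_{r+1}).$$

By the claim and the column sums, both factors are nonnegative for $l\le r$ and nonpositive for $l>r$. ∎

**Lemma 2:** For $r\le n-2$, we have $\mathbb E\sum_{k\le r}(\lambda_k-2\lambda_k'+\lambda_k'')\le0$.

*Proof:* Given $\lambda''$, each $\lambda'_k$ with $k\le r$ is uniform between $\max(\lambda_{k+1},\lambda''_k)$ and $\min(\lambda_k,\lambda''_{k-1})$, where $\lambda_0''=\infty$. (Reflection in these intervals is the Bender–Knuth involution.) Summing the endpoints gives

$$2\,\mathbb E\Big[\sum_{k\le r}\lambda'_k\,\Big|\,\lambda''\Big]=\sum_{k\le r}(\lambda_k+\lambda_k'')+(\lambda_{r+1}-\lambda''_r)_+.\qquad∎$$

Now let $Y_n$ contain $n\ge r$ Gaussian observations, and let $S(n)$ be the expected sum of the $r$ largest eigenvalues of $Y_n^HY_n$. These matrices are unitarily invariant, and each is a leading submatrix of the next. By Lemma 2, $S$ is concave.

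Ky Fan's principle applied to $Y_nY_n^H$ gives $S(n)\ge n\sum_{k\le r}\gamma_k$ for all $n$. By concavity, every increment of $S$ is therefore at least $\sum_{k\le r}\gamma_k$.

By (2), the $r$ largest critical points of the characteristic polynomial of $Y^HY$ are $N\hat\mu_1,\dots,N\hat\mu_r$. Lemma 1 now gives

$$N\,\mathbb EG_r\ge S(N)-S(N-1)\ge N\Gamma_r.\qquad∎$$

## APPENDIX B: PROOF OF THEOREM 2

### A. Convergence

We use the Markov–Krein representation of interlacing sequences [12]. With $\mathcal I=\bigcup_k[\hat\mu_k,\hat\lambda_k]$, equation (2) reads

$$\log\frac{\hat\omega(z)}z=\int_{\mathcal I}\frac{ds}{s-z}.$$

Hence Lebesgue measure on $\mathcal I$ converges weakly to a measure with density $\xi\le1$, where

$$\Lambda(z):=\log\frac{\omega(z)}z=\int_0^\infty\frac{\xi(s)\,ds}{s-z},\qquad \xi(s)=\frac{\arg\omega(s)}\pi.\tag{9}$$

Now $G_r$ is the length of $\mathcal I\cap(\hat\lambda_{r+1},\infty)$, and every limit point $x$ of $\hat\lambda_{r+1}$ is a cut point. Along the corresponding subsequence,

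$$G_r\to G=\int_x^\infty\xi(s)\,ds,\qquad T_r\to T=\int_x^\infty y\,dF(y).$$

Also, $\Gamma_r$ converges to

$$\Gamma=\max\Big\{\int t\psi\,dH:\ 0\le\psi\le1,\ \int\psi\,dH=\beta\Big\}.\tag{10}$$

The functions $-Z'(w)/w$ and $Z'(w)\log w$ have the respective primitives

$$-\frac{Z(w)}w-(1-c)\log w-\int\log(w-t)\,dH,\qquad Z(w)\log w-w-\int t\log(w-t)\,dH.$$

Both are real for large real $w$. Substitute $w=\omega(y+i\eta)$, integrate in $y$ from $x$ to a large constant, and let $\eta\downarrow0$. This gives, for any $x>0$,

$$\pi F(x,\infty)=\alpha-\frac{xv}{b^2}+\int(\phi-\alpha)\,dH,\qquad \pi G=v-x\alpha+\int t\phi\,dH.\tag{11}$$

The passage to the limit is valid also when $v=0$. In that case (4) and Fatou's lemma give $\int t^2(t-u)^{-2}dH\le1$, so $H$ has no atom at $u$.

Suppose $v=0$ at a cut point. If $u<0$, then (11) gives $\beta=1$, which is excluded. So $u>0$, and (11) gives $H(u,\infty)=\beta$ and $G=\int_{t>u}t\,dH=\Gamma$. Since $G\le T$ by the deterministic inequality in Appendix A, (6) holds. If the cut point is not unique, then $v=0$ at all cut points, so the limits do not depend on the subsequence.

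From now on $v>0$.

### B. Upper bound on the bias

The imaginary parts of $Z(\omega(x))=x$ and $1-a(\omega(x))=x/\omega(x)$ give

$$\int\frac{t^2}{D}\,dH=1,\qquad\int\frac tD\,dH=\frac x{b^2}.\tag{12}$$

Substituting these into (11), with $D=t^2-2ut+b^2$, we obtain

$$\int p\,dH=\beta,\qquad G-\int tp\,dH=\frac{2Q}\pi.\tag{13}$$

Note that $Q=b\int_0^\alpha s\sin s\,ds>0$. Put

$$\sigma(s)=s-\sin s\cos s,\qquad \chi=\frac{b\,\sigma(\alpha)}{2Q}=\frac{\int_0^\alpha\sin^2s\,ds}{\int_0^\alpha s\sin s\,ds}.$$

Thus $\chi$ is a weighted average of $\sin s/s$ over $(0,\alpha)$, and

$$\sin\alpha/\alpha\le\chi<1.\tag{14}$$

Since $\phi'=v/D$, differentiating (5) gives

$$\pi p'(t)=\frac{2Q\,t\,(2\chi b+t)}{D(t)^2}>0.\tag{15}$$

Also $p(0)=0$ and $p(\infty)=1$. So $p$ is admissible in (10), and (13) gives $G-\Gamma\le2Q/\pi$.

### C. Positivity of the bias

Put $g(t)=\frac\pi{2Q}(p(t)-1_{\{t>b\}})$. By (10), $\Gamma\le b\beta+\int(t-b)_+dH$, with equality if $H(b,\infty)=\beta$. Together with (12) and (13), this gives

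$$G-\Gamma\ge\frac{2Q}\pi\int\Big(\frac{t^2}{D}-(b-t)g(t)\Big)dH,\tag{16}$$

again with equality if $H(b,\infty)=\beta$.

The integrand is positive at $t=b$. Elsewhere write it as $(b-t)h(t)$. Then $h(0)=h(\infty)=0$. Using (15) and $D=(t-b)^2+2t(b-u)$, we find

$$h'(t)=\frac{2bt}{D^2}\Big(1-\chi+\frac{t(b-u)}{(t-b)^2}\Big)>0.\tag{17}$$

So $h>0$ on $(0,b)$ and $h<0$ on $(b,\infty)$. Hence $G>\Gamma$, which completes the proof of (7).

### D. Comparison with the sample eigenvalues

For real $s,t$, and integrating within $\mathbb C^+$,

$$\operatorname{Im}\int_{\omega(x)}^\infty\frac{dw}{(w-t)(w-s)^2}=K(t,s)+\frac{v(t-u)}{D(t)D(s)},\qquad K(t,s)=\frac{\sigma(\phi(s)-\phi(t))}{(s-t)^2},\tag{18}$$

with $K(t,t)=0$. To check this, set $d=s-t$ and $\delta=\phi(s)-\phi(t)$. By partial fractions the left side is $\delta/d^2-v/(dD(s))$. It remains to use $\sin\delta\cos\delta=dv\,(D(t)+d(t-u))/(D(t)D(s))$.

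Since $-z/\omega=a(\omega)-1$, we have $\pi T=\operatorname{Im}\int a(w)Z'(w)\,dw$, taken from $\omega(x)$ to a large real point. Here $Z'(w)=1-\int s^2(w-s)^{-2}dH(s)$. By (18) and (12),

$$\pi T=\int t\phi\,dH+\iint ts^2K(t,s)\,dH\,dH+v\Big(1-\frac{ux}{b^2}\Big).$$

The kernel $K$ is antisymmetric and has the sign of $s-t$. So the double integral equals $\frac12\iint ts(s-t)K\,dH\,dH\ge0$. Subtracting (11) yields

$$T-G\ge\frac{x\,\sigma(\alpha)}\pi=\frac{\chi x}b\cdot\frac{2Q}\pi\ge\frac{\chi x}b\,(G-\Gamma).\tag{19}$$

We next show that $\chi x/b\ge1-\sqrt\beta$. First,

$$(t-\chi b)_+^2\le D(t)p(t),\qquad t\ge0.\tag{20}$$

This is clear for $t\le\chi b$. For larger $t$, the derivative of $\pi[Dp-(t-\chi b)^2]$ is

$$2\big[\pi(\chi b-u)+u\alpha-(t-u)(\pi-\phi)\big]\ge2\big[\pi(\chi b-u)-Q\big]\ge0.$$

Here we used $(t-u)(\pi-\phi)\le v$, and then $\chi b-u\ge Q/\alpha$ from (14). This proves (20).

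By (12), the Cauchy–Schwarz inequality, (20) and (13),

$$1-\frac{\chi x}b=\int\frac{t(t-\chi b)}D\,dH\le\Big(\int\frac{(t-\chi b)_+^2}D\,dH\Big)^{1/2}\le\sqrt\beta.$$

So (19) gives $T-G\ge(1-\sqrt\beta)(G-\Gamma)$, which is (6).

### E. Sharpness

Take $H=c\delta_1$ with $\beta<c<1$. Then $v>0$, both inequalities in (19) are equalities, and (12) gives $|\omega(x)-1|^2=c$ and $x=b^2$.

As $c\downarrow\beta$, the cut point tends to the Marchenko–Pastur edge $(1-\sqrt\beta)^2$. Hence $b\to1-\sqrt\beta$, which forces $\alpha\to0$ and $\chi\to1$. Thus $\chi x/b\to1-\sqrt\beta$. ∎

## APPENDIX C: PROOF OF THEOREM 3

If $G=\Gamma$, then $v=0$. By Appendix B, $u\in(t_m,t_{m+1})$ and $cI_2(u)\le1$, so $c\le c_*$.

Conversely, let $c\le c_*$. By (4), $Z(f+iy)\in\mathbb C^+$ for $y>0$, so $\omega(Z(f+iy))=f+iy$. Also $a(f)<cI_2(f)\le1$, so $Z(f)>0$. By continuity, $\omega(Z(f))=f$. By (11), $Z(f)$ is then a cut point with $v=0$.

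For the expansion, regard $p,g,h$ as functions of free parameters $(b,\alpha)$. We obtain $g(t_j)$ and $h(t_j)$ by integrating (15) and (17), from $0$ if $j\le m$ and from $\infty$ if $j>m$. They are therefore smooth near $(f,0)$ and even in $\alpha$. Since $1-\chi=\alpha^2/10+O(\alpha^4)$ and $b-u=b\alpha^2/2+O(\alpha^4)$,

$$g(t_j)=\frac{t_j^2}{(b-t_j)^3}+O(\alpha^2),\qquad h(t_j)=\alpha^2\,\frac{b\,t_j^2(t_j+b)}{10(b-t_j)^5}+O(\alpha^4).\tag{21}$$

At $\alpha=0$ the equation $\sum_j\kappa_jg(t_j)=0$ reads $I_3(b)=0$, and $I_3'=3I_4>0$. The implicit function theorem gives a solution $b=f+O(\alpha^2)$. Along it, define $c$ by

$$\frac1c=\sum_j\frac{\kappa_jt_j^2}{D(t_j)}=\frac1{c_*}-v^2I_4(f)+O(v^4).\tag{22}$$

As $\alpha$ ranges over small positive values, $c$ covers a right neighborhood of $c_*$.

For this $c$ and $w=be^{i\alpha}$, (4) shows that $x=Z(w)$ is real and that $Z(w+iy)\in\mathbb C^+$ for $y>0$. The second identity in (12) follows and shows $x>0$, so $\omega(x)=w$. The computation leading to (13) gives $F(x,\infty)=\int p\,dH=H(b,\infty)=\beta$. Hence $x$ is the cut point and (16) is an equality.

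Now use (21), $I_3(f)=0$ and $Q\sim v^3/(3f^2)$:

$$G-\Gamma\sim\frac{2Q}\pi\cdot\frac{c_*v^2I_4(f)}5\sim\frac{2c_*I_4(f)}{15\pi f^2}\,v^5.$$

Together with (22), this is (8). Finally, $p(t_j)-1_{\{j>m\}}=2Qg(t_j)/\pi=O(v^3)$. ∎

## APPENDIX D: PROOF OF THEOREM 4

### A. The limiting weights

By residues, (3) is equivalent to

$$\theta(k)=\frac1{2\pi i}\oint\frac z{z-\hat\lambda_k}\,\frac{\hat\omega'(z)}{\hat\omega(z)}\,dz,$$

where the contour encloses only the $\hat\lambda_l,\hat\mu_l$ with $l\le r$. We have $\sum_kz/(z-\hat\lambda_k)=Nz/\hat\omega+M-N$ and $\oint\hat\omega'/\hat\omega=0$. Integration by parts therefore gives

$$\sum_k\theta(k)=\frac1{2\pi i}\oint\frac{q'}q\,dz=r.$$

By Theorem 3, $v>0$, so $\hat\lambda_{r+1}\to x$. By (12), $\operatorname{Re}Z'(\omega(x))>0$, so $\omega$ is analytic near $x$.

Note that $w_{kl}=\hat\lambda_k\int_{\hat\mu_l}^{\hat\lambda_l}(s-\hat\lambda_k)^{-2}ds$. By (9), $\theta(k)-\theta_\infty(\hat\lambda_k)\to0$, uniformly for $\hat\lambda_k$ bounded away from $x$, where

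$$\theta_\infty(y)=\begin{cases}1+y\int_0^x\xi(s)(s-y)^{-2}ds,&y>x,\\ -y\int_x^\infty\xi(s)(s-y)^{-2}ds,&y<x.\end{cases}$$

Let $\mathcal C$ be the vertical ray from $x$ to $x+i\infty$. Apply the residue theorem on the full vertical line for each $s$ in (9), and use conjugate symmetry. This gives

$$\theta_\infty(y)=1_{\{y>x\}}-\frac y\pi\operatorname{Im}\int_{\mathcal C}\frac{\Lambda(z)\,dz}{(y-z)^2}.$$

After integration by parts,

$$\theta_\infty(y)=1_{\{y>x\}}+\frac{\alpha y}{\pi(y-x)}+\frac y\pi\operatorname{Im}\int_{\mathcal C}\frac{\Lambda'(z)\,dz}{y-z}.\tag{23}$$

The last term is $O(\log(1/|y-x|))$ near $x$, and $F$ has positive density there. So $\int\theta_\infty^2\,dF=\infty$ and $\frac1N\sum_k\theta(k)^2\to\infty$. This proves (a).

### B. The pooled limit

By [13], for deterministic $\Theta$ of bounded trace norm and $z\in\mathbb C^+$, almost surely

$$\operatorname{tr}\Theta\Big[(\hat R-z)^{-1}-\frac{\omega(z)}z\,(R-\omega(z))^{-1}\Big]\to0.\tag{24}$$

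For $t=t_j$, let $\nu_t$ be the probability measure with Stieltjes transform $\omega/(z(t-\omega))$. Then

$$A_t(z):=\frac t{t-\omega(z)}=\int\frac{y\,d\nu_t(y)}{y-z},\qquad \nu_t(x,\infty)=\frac1\pi\operatorname{Im}\int_{\mathcal C}A_t\,\frac{dz}z.\tag{25}$$

Near $x$, $\nu_t$ has a smooth density, equal to $tv/(\pi xD(t))$ at $x$. Put $\bar\nu=\int\nu_t\,dH$ and $U=(x-\varepsilon,x+\varepsilon)$, with $\varepsilon<x$.

By linearity we may take $\Theta\succeq0$. Passing to subsequences, we may assume that its traces against the eigenprojectors of $R$ converge. Then (24) gives weak convergence of the measures $\sum_k\hat e_k^H\Theta\hat e_k\,\delta_{\hat\lambda_k}$. Since the weights sum to $r$, we get $\operatorname{tr}[\Theta(\hat P^\varepsilon-p_\varepsilon(R))]\to0$, where

$$p_\varepsilon(t)=\int_{U^c}\theta_\infty\,d\nu_t+\frac{\nu_t(U)}{\bar\nu(U)}\Big(\beta-\int_{U^c}\theta_\infty\,d\bar\nu\Big).$$

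By (23), (25) and the Plemelj formula, the first term tends as $\varepsilon\downarrow0$ to

$$\frac1\pi\operatorname{Im}\int_{\mathcal C}A_t\frac{d\omega}\omega+\frac\alpha\pi\operatorname{Re}A_t(x)=\frac{\phi(t)-\alpha}\pi+\frac{\alpha t(t-u)}{\pi D(t)}=p(t)+\frac{Qt}{\pi D(t)}.$$

By (12) and (13), the ratio $\nu_t(U)/\bar\nu(U)$ tends to $b^2t/(xD(t))$, and the parenthesis tends to $-Qx/(\pi b^2)$. The extra terms cancel, so $p_\varepsilon(t)\to p(t)$. This proves (b).

### C. Leakage

The two limits in (c) are $\int_{t\le t_m}p\,dH>0$ and $\int_{t\le t_m}\nu_t(x,\infty)\,dH$. We compare them by adding one eigenvalue at a time.

The zeros $\mu_j$ of $1-a$ satisfy $\mu_1<t_1<\mu_2<\dots<\mu_L<t_L$. For $n\le L$ define

$$\Pi_n(w)=\prod_{j\le n}\frac{w-\mu_j}{w-t_j}=1-\sum_{j\le n}\frac{\rho_{nj}}{t_j-w}.$$

Interlacing gives $\rho_{nj}>0$. We have $\Pi_L=1-a$ and $\rho_{Lj}=t_jH(\{t_j\})$.

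Put $E_n=\bigcup_{j\le n}[\mu_j,t_j]$. Then $\Pi_n(\omega(x))=\varrho_ne^{-i\alpha_n}$, with $\varrho_n>0$ and $\alpha_n=\int_{E_n}v/D(s)\,ds$. Thus $0<\alpha_1<\dots<\alpha_L=\alpha$. Define

$$\Delta_n(t)=\operatorname{Im}\int_{\omega(x)}^\infty\frac{d\log\Pi_n(w)}{t-w}+\frac{v-\alpha_n(t-u+v\cot\alpha_n)}{D(t)}.$$

From (5), (25) and $z=\omega\Pi_L(\omega)$,

$$\pi\big(\nu_t(x,\infty)-p(t)\big)=t\Delta_L(t).$$

It therefore suffices to show that $B_{nk}=\sum_{j\le k}\rho_{nj}\Delta_n(t_j)$ is positive for $1\le k<n$.

First, $B_{nn}=0$. Indeed, the integrals in $\Delta_n$ contribute

$$\operatorname{Im}\int_{\omega(x)}^\infty(1-\Pi_n)\,d\log\Pi_n=\alpha_n-\varrho_n\sin\alpha_n.$$

The remaining terms contribute $\varrho_n\sin\alpha_n-\alpha_n$, because $\sum_j\rho_{nj}(t_j-u+iv)/D(t_j)=1-\varrho_ne^{-i\alpha_n}$.

Next, $(\log\Pi_n)'(w)=-\int_{E_n}(w-s)^{-2}ds$, so (18) gives

$$\Delta_n(t)=\int_{E_n}K(t,s)\,ds+\frac{v(1-\alpha_n\cot\alpha_n)}{D(t)}.$$

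Since $K(t,s)>0$ for $s>t$, and $1-\alpha\cot\alpha$ increases on $(0,\pi)$, we get $\Delta_n(t_j)>\Delta_{n-1}(t_j)$ for $j<n$.

Finally, for $j<n$ we have $\rho_{nj}=d_j\rho_{n-1,j}$, where $d_j=(\mu_n-t_j)/(t_n-t_j)$ is positive and decreasing in $j$. For $k<n$, summation by parts gives

$$B_{nk}>\sum_{j\le k}d_j\rho_{n-1,j}\Delta_{n-1}(t_j)=d_kB_{n-1,k}+\sum_{j<k}(d_j-d_{j+1})B_{n-1,j}.$$

The right side is nonnegative by induction on $n$, starting from $B_{11}=0$. Taking $n=L$ and $k=m$ proves (c). ∎
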